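\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bF{\mathbb{F}}
\def\U{\mathrm{U}}
\def\orb{\mathrm{orb}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\def\sk{\mathsf{k}}
\def\sh{\mathsf{h}}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}
\def\bA{\mathbf{A}}
\def\bT{\mathbf{T}}
\def\bV{\mathbf{V}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bg{\mathbf{g}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\df}{def}
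\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Entropy profiles and free entropy dimension]
{Entropy profiles of generators of $L(\bF_\infty)$ and\\
non-additivity of free entropy dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The free entropy dimension $\delta_0$ and its orbital version measure the upper growth
rate of the covering entropy of microstate spaces as the radius $\eps$ tends to $0$.
For $n\ge2$ self-adjoint variables with non-atomic distributions and
finite-dimensional approximants, we determine up to $o(|\log\eps|)$ which functions of
$\eps$ occur as this covering entropy. The only restriction is that the slope with
respect to $|\log\eps|$ lies between $1$ and $n$. Each such function is realized by a
dense set of generating $n$-tuples of $L(\bF_\infty)$. We then find all possible values
of $\delta_0$ on unions of freely independent tuples of this kind. In particular
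$\delta_0$ is not additive under free independence, and neither are $\delta$ and
$\delta^*$.
\end{abstract}

\maketitle

\allowdisplaybreaks
\section*{Introduction}

For an $n$-tuple $\bX$ of self-adjoint random variables, let $\sk_\bX(s)$ be the
exponential growth rate, in $N^2$, of the number of balls of radius $e^{-s}$ needed to
cover its $N\times N$ microstates. We call $\sk_\bX$ the {\it entropy profile} of $\bX$.
By Jung's formula \cite{Ju2}, Voiculescu's free entropy dimension \cite{V2,V3} is
$\delta_0(\bX)=\limsup_{s\to\infty}\sk_\bX(s)/s$. Hiai, Miyamoto and Ueda \cite{HMU}
expressed $\delta_0$ through a similar upper limit $\delta_{0,\orb}$, formed from the
orbital free entropy $\chi_\orb$ along the liberation process. Among their applications
are the additivity of $\delta_0$ for two free tuples one of which is hyperfinite, and
its lower semicontinuity under convergence inside hyperfinite subalgebras. For general
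free tuples, additivity is known under regularity assumptions \cite{V-IMRN}. To see
what is true without such assumptions one has to know how the profile can behave. This
paper answers that question up to $o(s)$.

Let $n\ge2$, and let $\cP_n$ be the set of functions $f$ on $[0,\infty)$ with $f(0)=0$
and
\begin{equation}\label{F-0.1}
s'-s\le f(s')-f(s)\le n(s'-s),\qquad 0\le s\le s'.
\end{equation}
Suppose that $\bX$ has finite-dimensional approximants and that its entries have
non-atomic distributions. Then $\sk_\bX(s)=f(s)+o(s)$ for some $f\in\cP_n$, and along
the liberation process
\begin{equation}\label{F-0.2}
\chi_\orb\bigl((v_i(e^{-2s})X_iv_i(e^{-2s})^*)_{i=1}^n:\bv(e^{-2s})\bigr)
=\sk_\bX(s)-ns+o(s)
\end{equation}
(Theorem \ref{T-2.6} and Corollary \ref{C-2.7}). Our main result (Theorem \ref{T-5.1})
is the converse: {\it every $f\in\cP_n$ is, up to $o(s)$, the profile of such an
$n$-tuple generating $L(\bF_\infty)$, and these tuples are $\|\cdot\|_2$-dense among all
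self-adjoint $n$-tuples of that factor.}

This settles the additivity question for $\delta_0$. Let $\bX_1,\dots,\bX_p$ be freely
independent tuples as above, of lengths $n_1,\dots,n_p\ge2$. We show (Theorem
\ref{T-6.2}) that the possible values of $\delta_0$ on their unions are exactly
\begin{equation}\label{F-0.3}
\delta_0\Bigl(\bigsqcup_{i\in I}\bX_i\Bigr)=\max_{d\in D}\sum_{i\in I}d_i,
\qquad\emptyset\ne I\subset\{1,\dots,p\},
\end{equation}
where $D$ ranges over the non-empty compact subsets of $\prod_i[1,n_i]$. For instance,
there are two free pairs with
$$
\delta_0(X_1,X_2)=\delta_0(Y_1,Y_2)=2,\qquad\delta_0(X_1,X_2,Y_1,Y_2)=3.
$$
It also follows that the upper limits defining $\delta_0$ and $\delta_{0,\orb}$ need not
be limits, and that the free Hausdorff dimension \cite{Ju4} can be smaller than
$\delta_0$.

Sets of real numbers with prescribed covering numbers are made by letting some blocks
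of digits vary and freezing the others (see \cite{Fa}). A small free perturbation plays
the part of a varying block. The difficulty is to freeze a block, since the microstates
must become almost discrete below a given radius without losing entropy above it. We do
this by imposing on a unitary $u$ an equation in a unitary orbit,
$$
w(u)\,t\,w(u)^*=c\,t\,c^*,\qquad w(u)=g_1ug_2u\cdots g_\ell u,\qquad t^q=1.
$$
It can be solved to any accuracy by moving $u$ a distance $O(q\ell^{-1/2})$. It also
allows one to correct free noise of size below $\ell^{-1/2}$, up to powers of $q$. The
agreement of these two scales is what gives control of the profile at every $s$.

The closest earlier work is OpenAI's proof that the free group factors are isomorphic
\cite{OA}. The trace-preserving flow of Lemma \ref{L-3.2}, and its use to move a long
word much while moving the letters little (Proposition \ref{P-3.3}\,(2)), are taken
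from there. We give full proofs of both. The finite generation of $L(\bF_\infty)$ and
the non-invariance of $\delta_0$ already follow from \cite{OA}, and are not claimed as
new. The additions here are the orbital equation with its matching estimates, the
construction of coefficients $g_j,t,c$ of negligible entropy, and a passage to
generators that preserves the profile. Once finite generation is known, some failure of
additivity follows from a softer argument with no control of the scales. We use that
argument in \S6.3 to treat $\delta$ and $\delta^*$. We do not decide whether the upper
limit over the matrix size $N$ in the definition of free entropy can be replaced by a
lower limit.

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the $2$-norm of a
tracial state, extended to tuples in the Euclidean way. Distances always refer to
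$\|\cdot\|_2$. The Haar probability measure of $\U(N)$ is $\gamma_N$. The letter $C$
stands for universal constants, which may change from line to line.

As in \cite{HMU}, $\Gamma_R(\bX;N,m,\delta)$ is the set of self-adjoint microstates of
norm at most $R$, $\Gamma(\bv;N,m,\delta)$ is the set of unitary microstates of a tuple
of unitaries, and f.d.a.\ abbreviates finite-dimensional approximants. Two families are
{\it $(m,\delta)$-free} if their joint $*$-moments of degree at most $m$ are within
$\delta$ of those of free copies.

A self-adjoint element is {\it diffuse} if its distribution has no atoms, and $\rk(x)$
is the trace of its support. A {\it $q$-Haar unitary} is uniformly distributed on the
$q$th roots of unity. An {\it arc unitary of width $\eps\in(0,1]$} is uniformly
distributed on $\{e^{\ii\theta}:|\theta|\le\eps\}$. A Lipschitz function on $\bR$ acts
on self-adjoint elements as a $\|\cdot\|_2$-Lipschitz map with the same constant.

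Three standard facts on freeness will be used.
\begin{itemize}
\item[(F1)] Let $u$ be a Haar unitary free from an algebra $P$, and let $v\in P$ be
unitary. Then $vu$ and $uv$ are Haar unitaries, each free from $P$. Also $uPu^*$ is
free from $P$.
\item[(F2)] In $P\star L(G)$ the algebras $gPg^{-1}$, $g\in G$, are free. If $y$ is in
the algebra they generate and $g\ne1$, then $\tau(yg)=0$.
\item[(F3)] If $A\subset P$ and $Q$ is free from $P$, then $W^*(A,Q)$ and $P$ are free
with amalgamation over $A$.
\end{itemize}

\subsection{Covering numbers}
Let $K_\eps(\Gamma)$ be the least number of open $\eps$-balls, with arbitrary centers,
that cover a set $\Gamma$ of matrix tuples. A set is {\it $\eps$-separated} if distinct
points have distance at least $\eps$. A maximal $\eps$-separated subset of $\Gamma$ has
at least $K_\eps(\Gamma)$ points, and a $2\eps$-separated one has at most
$K_\eps(\Gamma)$. In real dimension $d$, a ball of radius $\rho\ge\eps$ can be covered
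by $(3\rho/\eps)^d$ balls of radius $\eps$.

\subsection{Technical lemmas}
Part (1) below is Szarek's estimate \cite{Sz}. Part (2) follows from the logarithmic
energy formula for the free entropy of a unitary and its additivity for free unitaries,
both valid with a lower limit in $N$; see \cite[5.4.10 and \S6.5]{HP} and
\cite[Lemma 5.5, Remark 5.7]{HMU}.

\begin{lemma}\label{L-1.1}
{\rm(1)} The $\gamma_N$-measure of a ball of radius $\eps$ in $\U(N)$ is at most
$(C\eps)^{N^2}$. If $\eps\le2$, it is at least $(\eps/C)^{N^2}$.

{\rm(2)} Let $\bv$ be a free $r$-tuple of arc unitaries of width $\eps$. For every
$m,\delta$ and all large $N$,
$\gamma_N^{\otimes r}(\Gamma(\bv;N,m,\delta))\ge(\eps/C)^{rN^2}$.
\end{lemma}

\begin{lemma}[Voiculescu {\cite[Corollary 2.13]{V-IMRN}}]\label{L-1.2}
Given $r,R,m,\delta$, the following holds for all large $N$. If $\bA,\bA'$ are families
of at most $r$ matrices of size $N$ and norm at most $R$, then $\bA$ and $W\bA'W^*$ are
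$(m,\delta)$-free for a set of $W\in\U(N)$ of measure at least $1/2$.
\end{lemma}

\begin{lemma}\label{L-1.3}
Let $X$ be diffuse, $R\ge\|X\|$ and $\kappa>0$. There are $m,\delta,L$ such that, for
all $A\in\Gamma_R(X;N,m,\delta)$ and $0<\eps\le1$, the contractions $W$ with
$\|[W,A]\|_2\le\eps$ can be covered by $(3/\eps)^{\kappa N^2}$ balls of radius $L\eps$.
\end{lemma}

\begin{proof}
Choose $\rho>0$ such that the distribution $\mu$ of $X$ satisfies
$\mu\otimes\mu(\{|x-y|\le\rho\})<\kappa/2$. For suitable $m,\delta$ the same holds for
the empirical distribution of the eigenvalues $\lambda_i$ of $A$. In an eigenbasis, the
matrix units $e_{ij}$ with $|\lambda_i-\lambda_j|\le\rho$ span a space of real
dimension at most $\kappa N^2$. Every $W$ in question is within $\eps/\rho$ of the unit
ball of this space. Take $L=1+1/\rho$.
\end{proof}

\section{Entropy profiles and their basic properties}

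\begin{definition}\label{D-2.1}
Let $\bX$ be a self-adjoint $n$-tuple with f.d.a., and let $R>\max_i\|X_i\|$. The
{\it entropy profile} of $\bX$ is
$$
\sk_\bX(s):=\inf_{m,\delta}\limsup_{N\to\infty}\frac1{N^2}
\log K_{e^{-s}}(\Gamma_R(\bX;N,m,\delta)).
$$
For a free ultrafilter $\omega$ on $\bN$, define $\sk^\omega_\bX$ with
$\lim_{N\to\omega}$ in place of $\limsup$. We write $\varphi\sim\psi$ if
$\varphi(s)-\psi(s)=o(s)$ as $s\to\infty$, uniformly in $\omega$.
\end{definition}

Shifting $s$ by a constant changes these functions by a bounded amount, and so does
changing $R$ or using packing numbers. A diagonal choice of matrix sizes gives
$\sk_\bX(s)=\sup_\omega\sk_\bX^\omega(s)$. Thus, by \cite{Ju2},
\begin{equation}\label{F-2.1}
\delta_0(\bX)=\limsup_{s\to\infty}\frac{\sk_\bX(s)}s
=\limsup_{s\to\infty}\,\sup_\omega\frac{\sk_\bX^\omega(s)}s.
\end{equation}
We also put $\underline\delta_0(\bX):=\liminf_{s\to\infty}\sk_\bX(s)/s$. At each fixed
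scale, additivity does hold.

\begin{prop}\label{P-2.2}
If $\bX$ and $\bY$ have f.d.a.\ and are free, then
$\sk^\omega_{\bX\sqcup\bY}-\sk^\omega_\bX-\sk^\omega_\bY$ is bounded uniformly in $s$
and $\omega$.
\end{prop}

\begin{proof}
Products of coverings give the upper bound. For the lower bound, take maximal
$e^{-s}$-separated sets $\Sigma,\Sigma'$ of microstates of $\bX$ and $\bY$. By Lemma
\ref{L-1.2} and averaging, there is a unitary $W$ such that at least half of the pairs
in $\Sigma\times W\Sigma'W^*$ are $(m,\delta)$-free. These pairs are $e^{-s}$-separated.
They are microstates of $\bX\sqcup\bY$ of any prescribed accuracy, provided that $m$ is
large and $\delta$ is small.
\end{proof}

As in the orbital approach, we now freeze the microstates of one variable. The resulting
covering numbers are of the kind used in \cite{Ju5,Ha}. Let $(M,\tau)$ be a tracial
$W^*$-probability space all of whose finite tuples have f.d.a. Fix a diffuse
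$b=b^*\in M$, put $B:=W^*(b)$, and fix self-adjoint $N\times N$ matrices $\xi(N)$ of
norm at most $\|b\|$ converging to $b$ in moments.

\begin{definition}\label{D-2.3}
A {\it window} is a triple $O=(F,m,\delta)$ with $b\in F\subset M$ finite. Let
$\Omega(O;N)$ be the set of maps $\pi:F\to M_N(\bC)$ such that
\begin{itemize}
\item $\pi(b)=\xi(N)$ and $\|\pi(x)\|\le\|x\|$ for $x\in F$;
\item $\pi(x)$ is self-adjoint if $x$ is, and unitary if $x$ is;
\item $\pi$ preserves all $*$-moments of degree at most $m$ to within $\delta$.
\end{itemize}
The {\it relative profile} of a finite tuple $\bx$ in $M$ is
$$
\sh_\bx(s):=\inf_{O:\,\bx\subset F}\ \lim_{N\to\omega}\frac1{N^2}
\log K_{e^{-s}}(\{\pi(\bx):\pi\in\Omega(O;N)\}),\qquad s\in\bR.
$$
\end{definition}

We omit $\omega$ from the notation, since no constant below depends on it. Two accurate
microstates of $b$ are nearly unitarily conjugate \cite[Lemma 1.1]{HMU}, so
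$\Omega(O;N)\ne\emptyset$ for large $N$. The windows form a directed set. Consider a
strict bound on the $2$-norm of an expression made from finitely many elements of $M$
by polynomials and continuous functional calculus. In all sufficiently fine windows it
passes to every $\pi$. In particular, for $y\in B$ the matrix $\pi(y)$ is as close as
we wish to a fixed polynomial in $\xi(N)$.

\begin{lemma}\label{L-2.4}
Let $\mathcal G\ni b$ generate $M$, and let $\bx=P(\mathcal G)$ be a tuple of
$*$-polynomials in elements of $\mathcal G$. For every window $O$ containing $\bx$ and
every $\eta>0$, there is a window $O'=(F',m',\delta')$ with $F'\subset\mathcal G$ such
that each $\pi'\in\Omega(O';N)$ admits a $\pi\in\Omega(O;N)$ with
$\|\pi(\bx)-P(\pi')\|_2<\eta$.
\end{lemma}

\begin{proof}
By Kaplansky's theorem, each $y\in F$ is very close in $\|\cdot\|_2$ to a polynomial
$P_y(\mathcal G)$ of norm at most $\|y\|$. For $b$ and the entries of $\bx$ use the
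given polynomials. If $O'$ is fine enough, the family $(P_y(\pi'))_y$ is close to $F$
in $*$-moments of high degree. A small change in $\|\cdot\|_2$ then turns $P_y(\pi')$
into a matrix $\pi(y)$ of the required kind: take the real part, cut off large singular
values, or take a unitary polar part, as appropriate. H\"older's inequality gives the
condition on moments.
\end{proof}

\begin{prop}\label{P-2.5}
The relative profile is non-negative and non-decreasing, and has the following
properties. Here $\bx$ has length $r$.
\begin{itemize}
\item[(1)] For $s\le s'$, $\sh_\bx(s')\le\sh_\bx(s)+2r(s'-s)+C_r$. If each entry is
self-adjoint or unitary, $2r$ can be replaced by $r$.
\item[(2)] $\sh_\bx(s)\le\sh_{\bx\sqcup\by}(s)\le\sh_\bx(s+1)+\sh_\by(s+1)$.
\item[(3)] Suppose $\by$ is obtained from $\bx$ and elements of $B$ by $*$-polynomials
and Lipschitz functions of self-adjoint elements. Then $\sh_\by(s)\le\sh_\bx(s+L)$,
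where $L$ depends only on the expression and on the norms of its arguments.
\item[(4)] If $\|\bx-\by\|_2\le Le^{-s}$, then $|\sh_\bx(s)-\sh_\by(s)|\le C_{r,L}$.
\item[(5)] If a unitary $z$ commutes with a partition of unity in $B$ into $d$
projections of trace $1/d$, then $\sh_z(s)\le2(s+C)/d$ for $s\ge0$.
\item[(6)] If $M$ is a factor and $x=x^*$, then $\sh_x(s)\le4\rk(x)s+O(1)$ for $s\ge0$.
\item[(7)] If $x$ is diffuse and commutes with $y$, then
$\sh_{(x,y)\sqcup\bz}\sim\sh_{(x)\sqcup\bz}$ for every tuple $\bz$.
\end{itemize}
\end{prop}

\begin{proof}
(1) follows by comparing volumes of balls, using Lemma \ref{L-1.1}\,(1) for unitaries.
(2) is clear. In (3), the expression is $\|\cdot\|_2$-Lipschitz on matrices obeying the
norm bounds, uniformly in $N$, and $\pi(\by)$ is arbitrarily close to its value in fine
windows. In (4), fine windows give $\|\pi(\bx)-\pi(\by)\|_2<(L+1)e^{-s}$, and we apply
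(1).

(5)\enspace In fine windows, $\pi(z)$ is within $e^{-s}/2$ of the unit ball of a fixed
space of block diagonal matrices. The real dimension of this space, divided by $N^2$,
is arbitrarily close to $2/d$.

(6)\enspace In the same way, $\sh_y(s)\le2\tau(p)s+O(1)$ if $y\in Mp$ for a projection
$p\in B$. Choose a partial isometry $v$ with $v^*v=p\in B$ and $vv^*$ the support of
$x$. Then $x=(xv)v^*$ with $xv,v\in Mp$, so (2) and (3) apply.

(7)\enspace Assume $\|y\|\le1$ and put $\eps=e^{-s}$. If $\pi(x,\bz)$ and
$\pi_0(x,\bz)$ lie in one $\eps$-ball and the window is fine, then
$\|[\pi(y),\pi_0(x)]\|_2\le5\eps$. By Lemma \ref{L-1.3} and (1),
$\sh_{(x,y)\sqcup\bz}(s)\le\sh_{(x)\sqcup\bz}(s)+\kappa s+O(1)$ for every $\kappa>0$.
\end{proof}

The next theorem is a version at fixed scale of the dimension formula
\cite[Theorem 5.8]{HMU}, and its proof follows the same idea.

\begin{thm}\label{T-2.6}
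Let $\bX=(X_1,\dots,X_n)$ have f.d.a., with $X_1$ diffuse. Take $M=W^*(\bX)$ and
$b=X_1$. Then
$$
\sk^\omega_\bX(s)\sim s+\sh_{(X_2,\dots,X_n)}(s).
$$
If every $X_i$ is diffuse, then \eqref{F-0.2} holds, where $\bv(\cdot)$ is a free
$n$-tuple of free unitary Brownian motions which is free from $\bX$.
\end{thm}

\begin{proof}
Put $\eps=e^{-s}$ and $\Delta=\{\pi(X_2,\dots,X_n):\pi\in\Omega(O;N)\}$. On
$\U(N)\times\Delta$ consider the Lipschitz map $\Psi(U,\bA)=U(\xi(N),\bA)U^*$. Given
$O$, Lemma \ref{L-2.4} and \cite[Lemma 1.1]{HMU} show that all sufficiently accurate
microstates of $\bX$ of large size lie within $\eps$ of the image of $\Psi$. With Lemma
\ref{L-1.1}\,(1) this gives $\sk^\omega_\bX(s)\le s+\sh_{(X_2,\dots,X_n)}(s)+O(1)$.

Conversely, given $m,\delta$, the image lies in $\Gamma:=\Gamma_R(\bX;N,m,\delta)$ if
$O$ is fine enough. Suppose $\Psi(U,\bA)$ and $\Psi(U_0,\bA_0)$ lie in one $\eps$-ball,
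and put $W=U_0^*U$. Then $\|[W,\xi(N)]\|_2<2\eps$ and $\|\bA-W^*\bA_0W\|_2<2\eps$. By
Lemma \ref{L-1.3}, for each $\kappa>0$ there is an $L$ such that, for small $\eps$ and
large $N$,
$$
K_{2L\eps}(\U(N))\,K_{2L\eps}(\Delta)\le K_{L\eps}(\U(N)\times\Delta)
\le(3/\eps)^{\kappa N^2}K_\eps(\Gamma).
$$
This gives the reverse inequality with error $\kappa s+O(1)$.

Now let all $X_i$ be diffuse, with bounded approximating matrices $\xi_i(N)$. Apply the
same two arguments to the map $(U_i)_i\mapsto(U_i\xi_i(N)U_i^*)_i$ on the orbital
microstate space. They show that the orbital covering entropy of
\cite[Definition 5.4]{HMU} satisfies $\mathbb K^\orb_{e^{-s}}(\bX)\sim\sk_\bX(s)$. The
two estimates in the proof of \cite[Proposition 5.6]{HMU} hold at every small scale.
They say that the left-hand side of \eqref{F-0.2} is
$\mathbb K^\orb_{e^{-s}}(\bX)-ns+o(s)$.
\end{proof}

\begin{cor}\label{C-2.7}
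If an $n$-tuple $\bX$ has f.d.a.\ and $X_1$ is diffuse, then $\sk_\bX\sim f$ for some
$f\in\cP_n$.
\end{cor}

\begin{proof}
Put $\psi=\sup_\omega\sh_{(X_2,\dots,X_n)}$ and
$\varphi(s)=\inf_{s'\ge0}\{\psi(s')+(n-1)(s-s')_+\}$. Then $\varphi$ is non-decreasing
and $(n-1)$-Lipschitz, and $\psi-\varphi$ is bounded by Proposition \ref{P-2.5}\,(1).
Take $f(s)=s+\varphi(s)-\varphi(0)$.
\end{proof}

\section{Orbital equations}

Fix integers $q\ge2$ and $\ell\ge2q$. A {\it frame of type $(\ell,q)$} is a free family
$\by=(g_1,\dots,g_\ell,t,c)$ in which $t$ is a $q$-Haar unitary and the other entries
are Haar unitaries. Write $\bg=(g_1,\dots,g_\ell)$. For a unitary $u$ put
$$
w(u):=g_1ug_2u\cdots g_\ell u,\qquad\df(u):=\|w(u)tw(u)^*-ctc^*\|_2.
$$

We first study the linearization of the equation $\df(u)=0$. Let $G$ be the free
product of the free group on $x,g_1,\dots,g_\ell$ and the cyclic group
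$\langle t\rangle$ of order $q$. In $\bR G$ define
$$
w_j:=g_1x\cdots g_{j-1}xg_j,\qquad \hat t:=w(x)tw(x)^{-1},
$$
$$
J:=\sum_{j=1}^\ell w_j,\qquad p:=\frac1q\sum_{i=0}^{q-1}\hat t^{\,i},\qquad T:=(1-p)J.
$$
Elements of $\bC G$ act on $\ell^2(G)$ by left convolution, and are also regarded as
vectors, with norm $\|\cdot\|_2$. Put $\sigma:=\sqrt\ell/(4q)$.

\begin{lemma}\label{L-3.1}
There are real vectors $a_1,a_2,a_3\in\ell^2(G)$ of norm at most $1/\sigma$ such that
$$
(1-p)(Ja_1-1)=0,\qquad\|Ja_2-1\|_2\le q^{-1/2},\qquad\|T^*a_3-1\|_2\le q^{-1/2}.
$$
\end{lemma}

\begin{proof}
The group $G$ is also the free product of the cyclic groups generated by
$x,w_1,\dots,w_\ell,\hat t$. Use reduced words in these generators. Let $P_j$ be the
projection onto the words beginning with a positive power of $w_j$, and let
$P=\sum_jP_j$. As in \cite{HaP}, split
$$
J^*=\sum_jw_j^{-1}(1-P_j)+\sum_jw_j^{-1}P_j.
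$$
The terms of the first sum have orthogonal ranges, so that sum is bounded below by
$\sqrt{\ell-1}$. The second sum sends $\eta$ to a vector of norm at most
$\sqrt\ell\,\|P\eta\|_2$. Since $P\hat t^{\,i}P=0$ for $0<i<q$, we have
$\|P(1-p)\|^2=1-1/q$. Therefore, if $p\eta=0$,
\begin{equation}\label{F-3.1}
\|J^*\eta\|_2\ge\bigl(\sqrt{\ell-1}-\sqrt{\ell-\ell/q}\,\bigr)\|\eta\|_2
\ge\sigma\|\eta\|_2.
\end{equation}

It follows that $T$ maps onto $(1-p)\ell^2(G)$ with a right inverse of norm at most
$1/\sigma$. This gives $a_1$. The range of $T^*$ is closed, and its projection in
$L(G)$ is equivalent to $1-p$, so has trace $1-1/q$. Projecting the vector $1$ onto
this range gives $a_3$. Finally, $Q=1_{[0,\sigma^2)}(JJ^*)$ satisfies $Q\wedge(1-p)=0$
by \eqref{F-3.1}, so $\tau(Q)\le1/q$. Take $a_2=J^*(JJ^*)^{-1}(1-Q)1$. Since $J$ and
$p$ are real, we may pass to real parts.
\end{proof}

When $G$ is represented by unitaries, write $a\cdot y:=\sum_ga(g)\,gyg^*$ for
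$a\in\bC G$. If $y$ is centered and free from a copy of $L(G)$, then (F2) gives
\begin{equation}\label{F-3.2}
\|a\cdot y\|_2=\|a\|_2\|y\|_2,
\end{equation}
so that $a\cdot y$ makes sense for $a\in\ell^2(G)$. The following is the flow of
\cite{OA}.

\begin{lemma}\label{L-3.2}
Let $u$ be a Haar unitary free from $(\bg,t)$, let $H=H^*$ be centered and free from
$W^*(u,\bg,t)$, and let $a\in\bR G$. The equation
$$
\frac{du_\theta}{d\theta}=\ii\,(a\cdot_\theta H)\,u_\theta,\qquad u_0=u,
$$
where $\cdot_\theta$ refers to the substitution $x\mapsto u_\theta$, has a unitary
solution in $W^*(u,\bg,t,H)$ for all $\theta\in\bR$. The $*$-distribution of
$(u_\theta,\bg,t,H)$ does not depend on $\theta$.
\end{lemma}

\begin{proof}
The right-hand side is a polynomial in $u_\theta,u_\theta^*$ with bounded coefficients,
so there is a real-analytic local solution. It is unitary because $a\cdot_\theta H$ is
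self-adjoint, and hence it exists for all time.

Let $\cA$ be the algebraic free product of $\bC G$ and the polynomial algebra $\bC[H]$,
with the trace $\tau$ given by evaluation at $\theta=0$. Differentiation in $\theta$
corresponds to the derivation $\partial$ of $\cA$ with
$\partial x=\ii(a\cdot H)x$ and $\partial g_j=\partial t=\partial H=0$. It suffices to
show that $\tau\circ\partial=0$. Indeed, every moment is then an analytic function of
$\theta$ whose derivatives at $0$ all vanish.

Let $V$ be the linear span of the $gHg^{-1}$, $g\in G$, and $\cA_1$ the unital algebra
it generates. By the Leibniz rule, $\partial g=\ii L_gg$ with $L_g\in V$, and
$\partial(gyg^{-1})=\ii[L_g,gyg^{-1}]$ for $y\in\bC[H]$. So $\partial$ preserves each
space $\cA_1g$, and by (F2) we need only consider $\cA_1$.

The functional $\tau\circ\partial$ vanishes on scalars and on commutators. Modulo
these, $\cA_1$ is spanned by products $z_1\cdots z_r$, where $z_j=h_jy_jh_j^{-1}$,
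$h_j\in G$, $y_j\in\bC[H]$ is centered, and either $r=1$ or cyclically adjacent $h_j$
are distinct. For such a product, with indices read cyclically,
$$
\tau(\partial(z_1\cdots z_r))=\ii\sum_{j=1}^r
\tau\bigl(L_{h_j}(z_j\cdots z_{j+r-1}-z_{j+1}\cdots z_{j+r})\bigr).
$$
This is zero for $r=1$. For $r\ge2$ both products on the right are reduced words of
length $r$ in the free algebras $g\bC[H]g^{-1}$, so they are orthogonal to $V$.
\end{proof}

\begin{prop}\label{P-3.3}
Let $u$ be a Haar unitary free from a frame $\by$ of type $(\ell,q)$. There is a Haar
unitary $u'\in W^*(u,\by)$, free from $(\bg,t)$, with $\|u'-u\|_2\le8q/\sqrt\ell$ and
with either one of the following properties, as we choose:
\begin{itemize}
\item[(1)] $\df(u')\le\eta$, for any $\eta>0$ given in advance;
\item[(2)] $\|w(u')-c\|_2\le2/\sqrt q$.
\end{itemize}
\end{prop}

\begin{proof}
By (F1), $cw(u)^*=e^{\ii H}$, where $H$ is uniformly distributed on $[-\pi,\pi]$ and
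free from $W^*(u,\bg,t)$. Note that $\|H\|_2<2$. Let $a$ be the restriction of $a_1$ or
$a_2$ to a large finite set. Run the flow of Lemma \ref{L-3.2} and put $u'=u_1$. Then
$u'$ is Haar and free from $(\bg,t)$. Since \eqref{F-3.2} holds at every time,
$\|u'-u\|_2\le2/\sigma=8q/\sqrt\ell$.

The derivative of $w(u_\theta)$ is $\ii((Ja)\cdot_\theta H)w(u_\theta)$. Hence
$W_\theta:=e^{-\ii\theta H}w(u_\theta)$ satisfies
$$
\Bigl\|\frac d{d\theta}W_\theta\Bigr\|_2=\|Ja-1\|_2\|H\|_2,\qquad
\Bigl\|\frac d{d\theta}(W_\theta tW_\theta^*)\Bigr\|_2=\|(1-\hat t)(Ja-1)\|_2\|H\|_2.
$$
We have $W_0=w(u)$, $W_1=w(u)c^*w(u')$ and $1-\hat t=(1-\hat t)(1-p)$. Integrating the
second identity, with $a$ close to $a_1$, gives (1). Integrating the first, with $a$
close to $a_2$, gives (2).
\end{proof}

\begin{lemma}\label{L-3.4}
If $u,u'$ are unitaries and $W^*(u,u')$ is free from $\bg$, then
$|\df(u)-\df(u')|\le2\sqrt\ell\,\|u-u'\|_2$.
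\end{lemma}

\begin{proof}
Applying (F1) to $g_\ell,\dots,g_2$ in turn gives
$\tau(w(u')^*w(u))=\tau(u'^*u)^\ell$. Thus
$$
\min_{|\lambda|=1}\|w(u)-\lambda w(u')\|_2^2=2-2|\tau(u'^*u)|^\ell\le\ell\,\|u-u'\|_2^2.
$$
The scalar $\lambda$ has no effect on conjugation.
\end{proof}

We next show that an approximate solution can be recovered from a noisy copy, as in
syndrome decoding.

\begin{prop}\label{P-3.5}
Let $\by$ be a frame of type $(\ell,q)$, and let $u$ be a Haar unitary free from
$(\bg,t)$. Let $v$ be an arc unitary of width $\eps\le\ell^{-1/2}$, free from
$W^*(u,\by)$. Then
$$
\dist\bigl(u,W^*(vu,\by)\bigr)^2\le\eps^2\biggl(\frac1q
+Cq^2\Bigl(\eps\sqrt\ell+\frac{\df(u)}{\eps\sqrt\ell}\Bigr)\biggr).
$$
\end{prop}

\begin{proof}
Put $Q=W^*(vu,\by)$ and represent $G$ in $Q$ by $x\mapsto vu$. By (F1) this gives a
copy of $L(G)$ free from $v$. Put
$$
\alpha=\tau(v)\in[1-\eps^2/6,1],\qquad r=v^*-\alpha,\qquad\zeta=r-E_Q(r).
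$$
Then $\|r\|_2^2=1-\alpha^2\le\eps^2$ and $\|r+r^*\|_2\le\eps^2$. Since $u=v^*(vu)$, the
distance to be estimated is $\|\zeta\|_2$.

We have $w(u)=\Pi\,w(vu)$, where $\Pi$ is the unitary
$\prod_{j=1}^\ell(\alpha+w_jrw_j^*)$. By (F2), the $2^\ell$ terms in the expansion of
this product are orthogonal. So
$$
\Pi=\alpha^\ell+\alpha^{\ell-1}J\cdot r+\Pi',\qquad\|\Pi'\|_2\le\ell\eps^2,
$$
because $\|\Pi'\|_2^2$ is the probability that a binomial variable with parameters
$\ell$ and $1-\alpha^2$ is at least $2$. It follows, using \eqref{F-3.2}, that
$$
\|\Pi-1\|_4^2=\|2-\Pi-\Pi^*\|_2\le2(1-\alpha^\ell)+\sqrt\ell\,\eps^2+2\ell\eps^2
\le4\ell\eps^2.
$$
Now write
$$
[\Pi,\hat t\,]=(\Pi\hat t\,\Pi^*-\hat t\,)+(\Pi\hat t\,\Pi^*-\hat t\,)(\Pi-1).
$$
As $\Pi\hat t\,\Pi^*=w(u)tw(u)^*$, the first term is within $\df(u)$ of
$ctc^*-\hat t\in Q$. The second has $2$-norm at most $2\|\Pi-1\|_4^2$. Since
$\alpha^{\ell-1}\ge1/2$, the commutator $[J\cdot r,\hat t\,]$ is within
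$C(\df(u)+\ell\eps^2)$ of $Q$. Applying the $Q$-bimodule map $1-E_Q$ gives
$$
\|((1-\hat t)J)\cdot\zeta\|_2\le C(\df(u)+\ell\eps^2).
$$
From $1-p=q^{-1}\sum_i(1-\hat t^{\,i})$ and telescoping we obtain
$\|T\cdot\zeta\|_2\le Cq(\df(u)+\ell\eps^2)$.

Finally, $r=T^*\cdot(a_3\cdot r)+(1-T^*a_3)\cdot r$. By Lemma \ref{L-3.1} and
\eqref{F-3.2},
$$
\|\zeta\|_2^2=\langle\zeta,r\rangle
\le\frac\eps\sigma\|T\cdot\zeta\|_2+\frac\eps{\sqrt q}\|\zeta\|_2.
$$
Hence $\|\zeta\|_2^2\le\eps^2/q+2\eps\|T\cdot\zeta\|_2/\sigma$, which is the assertion.
\end{proof}

\section{Unitaries with prescribed relative profile}

From now on $M=B\star L(\bF_\infty)\cong L(\bF_\infty)$, where $B=W^*(b)$ and $b$ is
diffuse. This section proves the following.

\begin{thm}\label{T-4.1}
Let $\varphi$ be a non-decreasing $1$-Lipschitz function on $[0,\infty)$, and let
$r\ge1$. There is an $r$-tuple $\bu$ of Haar unitaries in $M$ with
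$\sh_\bu\sim r\varphi$. The tuple $\bY$ of their real parts also satisfies
$\sh_\bY\sim r\varphi$.
\end{thm}

Three lemmas are needed. The first makes the profile rise, the second keeps it flat,
and the third supplies frames of small entropy.

\begin{lemma}\label{L-4.2}
Suppose that $M=P\star W^*(\bv)\star Q$, where $B\subset P$ and $\bv$ is a free
$r$-tuple of arc unitaries of width $e^{-s}$. Let $\bu$ be an $r$-tuple of unitaries in
$P$, and let $\bv\bu$ be the entrywise product. Then for $s'\ge s$,
$$
\sh_{\bv\bu}(s')\ge\sh_\bu(s)+r(s'-s)-C_r.
$$
\end{lemma}

\begin{proof}
Put $\eps=e^{-s}$ and $\eta=e^{-s'}$, and fix a window $O$ containing $\bv\bu$. There
are a window $O'$ inside $P$ and $m,\delta$ with the following property for large $N$.
If $\pi'\in\Omega(O';N)$ and $\bV\in\Gamma(\bv;N,m,\delta)$ are $(m,\delta)$-free, then
$\bV\pi'(\bu)$ is within $\eta$ of $\pi(\bv\bu)$ for some $\pi\in\Omega(O;N)$. To see
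this, adjoin an approximately free microstate of $Q$ by Lemma \ref{L-1.2} and apply
Lemma \ref{L-2.4}. We may also assume that $\|V_i-1\|_2\le\eps$ for each $i$.

Take a maximal $6\sqrt r\,\eps$-separated set of values $\pi'(\bu)$, with one $\pi'$
for each value. By Lemma \ref{L-1.1}, $\Gamma(\bv;N,m,\delta)$ has a $4\eta$-separated
subset $\Sigma$ with at least $(\eps/C\eta)^{rN^2}$ points. For each chosen $\pi'$,
Lemma \ref{L-1.2} and averaging give a unitary conjugate of $\Sigma$ at least half of
whose points $\bV$ are $(m,\delta)$-free from $\pi'$. All the resulting products
$\bV\pi'(\bu)$ are $4\eta$-separated, so the corresponding $\pi(\bv\bu)$ are
$2\eta$-separated. Count them and use Proposition \ref{P-2.5}\,(1).
\end{proof}

\begin{lemma}\label{L-4.3}
Let $u$ be a unitary and $\by$ a tuple of unitaries in $M$. Let $v$ be an arc unitary
of width $e^{-s}$ free from $M$. Suppose that a $*$-polynomial $\Phi$ satisfies
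$\|\Phi(vu,\by)-u\|_2<e^{-s'}$. Then
$$
\sh_u(s')\le\sh_u(s)+\sh_\by(s'')+C,
$$
where $s''\ge0$ depends only on $\Phi$ and $s'$.
\end{lemma}

\begin{proof}
This is the sphere-packing bound. Put $\eps=e^{-s}$ and $\eta=e^{-s'}$. Choose $s''$
so that, on unitary matrices, moving the second argument of $\Phi$ by less than
$2e^{-s''}$ changes its value by at most $\eta$. Choose $m,\delta$ and a window $O$ so
fine that
$$
\|\Phi(V\pi(u),\pi(\by))-\pi(u)\|_2<\eta,\qquad\|V-1\|_2\le\eps,
$$
whenever $\pi\in\Omega(O;N)$ and $V\in\Gamma(v;N,m,\delta)$ is $(m,\delta)$-free from
$\pi(u,\by)$. Let $E_\pi\subset\U(N)$ consist of the products $V\pi(u)$ with such $V$.

The set $\Gamma(v;N,m,\delta)$ is invariant under conjugation. By Lemmas \ref{L-1.1}
and \ref{L-1.2} and Fubini's theorem, $\gamma_N(E_\pi)\ge\frac12(\eps/C)^{N^2}$ for
large $N$. The union of all the $E_\pi$ lies in a set of measure at most
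$K_\eps(\{\pi(u)\})(C\eps)^{N^2}$. If $E_\pi$ meets $E_{\pi'}$ and
$\pi(\by),\pi'(\by)$ lie in one ball of radius $e^{-s''}$, then applying $\Phi$ to a
common point gives $\|\pi(u)-\pi'(u)\|_2<3\eta$. Hence a $3\eta$-separated set of values
$\pi(u)$ has at most
$$
2\,C^{N^2}K_\eps(\{\pi(u)\})\,K_{e^{-s''}}(\{\pi(\by)\})
$$
points. The same holds in every finer window, and Proposition \ref{P-2.5}\,(1) finishes
the proof.
\end{proof}

\begin{lemma}\label{L-4.4}
Let $B\subset P\subset M$, and let $S,S'\in M$ be standard semicircular elements such
that $P,S,S'$ are free. For every $(\ell,q)$ and $s''\ge0$, the algebra $W^*(B,S,S')$
contains a frame $\by$ of type $(\ell,q)$ which is free from $P$ and has
$\sh_\by(s'')\le1$.
\end{lemma}

\begin{proof}
Take partitions of unity $(p_i)_{i=1}^d$ and $(p_i')_{i=1}^d$ in $B$ with
$\tau(p_ip_j')=d^{-2}$, and let $A,A'$ be their spans. The elements $p_iSp_i$ have the
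same semicircular distribution in their corners. So a suitable Borel function $z$ of
$\sum_ip_iSp_i$ is a unitary commuting with $A$ such that $E_A(z^k)=0$ for $k\ne0$.
Define $z'$ likewise from $A'$ and $S'$. By (F3), for $y\in P$ and $i,j\ge1$ we have
$E_P(z^{-i}yz^j)=\delta_{ij}E_A(y)$, and therefore
\begin{equation}\label{F-4.1}
E_{A'}(z^{-i}yz^j)=\delta_{ij}\tau(y).
\end{equation}

We claim that $P$ and the Haar unitaries $x_j:=z^jz'z^{-j}$, $j\ge1$, are free.
Consider an alternating product of centered elements of $P$ and non-zero powers of the
$x_j$, with at least one such power. It has the form
$y_0z'^{k_1}y_1\cdots z'^{k_r}y_r$, with $k_i\ne0$ and $y_i\in W^*(P,S)$. By
\eqref{F-4.1}, $E_{A'}(y_i)=0$ for $0<i<r$. Since $W^*(A',S')$ and $W^*(P,S)$ are free
over $A'$, the product has trace zero. This proves the claim.

Take $g_j=x_j$, $c=x_{\ell+1}$ and $t=x_{\ell+2}t_0x_{\ell+2}^*$, where $t_0\in B$ is a
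$q$-Haar unitary. By (F1) this is a frame free from $P$. Proposition
\ref{P-2.5}\,(2), (3) and (5) give $\sh_\by(s'')\le4(s''+L)/d$, with $L$ depending only
on $\ell$. Choose $d$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-4.1}]
For $k\ge2$ put
$$
s_k=k^2,\qquad s_k'=s_k+\varphi(s_{k+1})-\varphi(s_k)\in[s_k,s_{k+1}],\qquad
\ell_k=\lceil k^2e^{2s_k'}\rceil.
$$
The profile of each unitary will have slope about $1$ on $[s_k,s_k']$ and about $0$ on
$[s_k',s_{k+1}]$.

{\it Step 1. An auxiliary model.}\enspace
In some tracial $W^*$-probability space take the following data, all freely
independent: a Haar unitary $u_1$ and, for $k\ge2$, an arc unitary $v_k$ of width
$e^{-s_k}$ and a frame $\by_k=(\bg_k,t_k,c_k)$ of type $(\ell_k,k)$. Let $\df_k$ be the
defect for $\by_k$.

We define Haar unitaries $u_k$ recursively, each in the algebra generated by the data
of index at most $k$. By (F1), $v_ku_{k-1}$ is a Haar unitary, and it is free from
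$\by_k$. Proposition \ref{P-3.3}\,(1) gives a Haar unitary
$u_k\in W^*(v_ku_{k-1},\by_k)$, free from $(\bg_k,t_k)$, with
$$
\|u_k-v_ku_{k-1}\|_2\le8e^{-s_k'},\qquad\df_k(u_k)\le e^{-s_{k+1}}.
$$
Since $\|u_k-u_{k-1}\|_2\le9e^{-s_k}$, the $u_k$ converge to a Haar unitary $u$, and
\begin{equation}\label{F-4.2}
\|u-u_{k-1}\|_2\le10e^{-s_k},\qquad\|u-v_ku_{k-1}\|_2\le18e^{-s_k'}.
\end{equation}
The limit $u$ lies in the algebra generated by $u_k$ and the data of index greater than
$k$. Hence $W^*(u,u_k)$ is free from $(\bg_k,t_k)$, and Lemma \ref{L-3.4} gives
$\df_k(u)\le21\sqrt{\ell_k}\,e^{-s_{k+1}}$.

Let $I_k$ be the set, possibly empty, of integers $s$ with
$s_k'+4\log k\le s\le s_{k+1}-4\log k$. For $s\in I_k$ and $\eps=e^{-s}$,
$$
\eps\sqrt{\ell_k}\le2k^{-3},\qquad\frac{\df_k(u)}{\eps\sqrt{\ell_k}}\le21k^{-4}.
$$
By Proposition \ref{P-3.5} there is a $*$-polynomial $\Phi_{k,s}$ such that
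\begin{equation}\label{F-4.3}
\|\Phi_{k,s}(vu,\by_k)-u\|_2<Ck^{-1/2}e^{-s},
\end{equation}
where $v$ is an arc unitary of width $e^{-s}$ free from all the data. Choose
$s_k''\ge0$ at least as large as the finitely many numbers $s''$ that Lemma \ref{L-4.3}
assigns to the polynomials and bounds in \eqref{F-4.3}, $s\in I_k$.

{\it Step 2. Embedding into $M$.}\enspace
Write $M$ as freely generated by $B$ and by elements
$u_1^{(i)},v_k^{(i)},S_k^{(i)},S_k'^{(i)}$, for $1\le i\le r$ and $k\ge2$. Here
$u_1^{(i)}$ is Haar, $v_k^{(i)}$ is an arc unitary of width $e^{-s_k}$, and the others
are standard semicircular. Lemma \ref{L-4.4} gives frames
$\by_k^{(i)}\subset W^*(B,S_k^{(i)},S_k'^{(i)})$ of type $(\ell_k,k)$ with
$\sh_{\by_k^{(i)}}(s_k'')\le1$. Each of them is free from the algebra generated by $B$
and all the other generators.

For each $i$ we thus have a copy of the auxiliary model in $M$. Let $\bu,\bu_k,\bv_k$
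be the $r$-tuples of copies of $u,u_k,v_k$.

{\it Step 3. The lower bound.}\enspace
The tuple $\bu_{k-1}$ lies in the free factor of $M$ generated by $B$ and the
generators of index less than $k$. Apply Lemma \ref{L-4.2} to $\bu_{k-1}$ and $\bv_k$.
By \eqref{F-4.2} and Proposition \ref{P-2.5}\,(4),
$$
\sh_\bu(s_{k+1})\ge\sh_\bu(s_k')\ge\sh_\bu(s_k)+r(s_k'-s_k)-C_r.
$$
Summing gives $\sh_\bu(s_k)\ge r\varphi(s_k)-O(k)$.

{\it Step 4. The upper bound.}\enspace
Let $u$ be an entry of $\bu$. By Proposition \ref{P-2.5}\,(1), $\sh_u$ increases by at
most $s_k'-s_k+C$ on $[s_k,s_k']$. The same property, \eqref{F-4.3} and Lemma
\ref{L-4.3} give
$$
\sh_u\bigl(s+\lceil\tfrac12\log k\rceil\bigr)\le\sh_u(s)+C,\qquad s\in I_k.
$$
We can cross $I_k$ in $O(k/\log k)$ such steps, and the rest of $[s_k',s_{k+1}]$ has
length $O(\log k)$. So $\sh_u$ increases by $O(k/\log k)$ on $[s_k',s_{k+1}]$. Summing
gives $\sh_u(s_k)\le\varphi(s_k)+o(k^2)$, and Proposition \ref{P-2.5}\,(1) and (2) give
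$\sh_\bu(s_k)\le r\varphi(s_k)+o(k^2)$.

Since $s_{k+1}-s_k=o(s_k)$, monotonicity yields $\sh_\bu\sim r\varphi$. The real part
of a Haar unitary is diffuse and commutes with it. So $\sh_\bY\sim\sh_\bu$ by
Proposition \ref{P-2.5}\,(3) and (7).
\end{proof}

\section{Generators with prescribed profile}

Here is the main theorem.

\begin{thm}\label{T-5.1}
Let $n\ge2$ and $f\in\cP_n$. Let $T_1,\dots,T_n\in L(\bF_\infty)$ be self-adjoint, and
let $\eps>0$. There is an $n$-tuple $\bX$ of diffuse self-adjoint elements generating
$L(\bF_\infty)$ such that
$$
\sk_\bX^\omega\sim f,\qquad\|X_i-T_i\|_2<\eps,\qquad\|X_i\|<\|T_i\|+\eps
\quad(1\le i\le n).
$$
In particular $\sk_\bX\sim f$.
\end{thm}

The relative profile is computed in the presence of all of $M$, whereas $\sk_\bX$ sees
only $W^*(\bX)$. We must therefore perturb the tuple of Theorem \ref{T-4.1} into
generators without changing its relative profile. Call $y\in M$ {\it null} if
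$\sh_y\sim0$. By Proposition \ref{P-2.5}, adding null elements to the entries of a
tuple changes its relative profile by $o(s)$.

For a projection $p\in B$ put $\Theta_p(y)=y-(1-p)y(1-p)$. This is an orthogonal
projection on $L^2(M)$, and $\rk(\Theta_p(y))\le2\tau(p)$ for $y=y^*$. Write
$F\subset_\eps\cA$ if every element of $F$ has distance less than $\eps$ from $\cA$. In
the next lemma, generators are stored in a few rows and columns, as in
\cite{Shen,DSSW}.

\begin{lemma}\label{L-5.2}
For every finite $F\subset M$ and $\eps>0$, there are a projection $p\in B$ with
$\tau(p)<\eps$ and a self-adjoint $z=\Theta_p(z)$ such that $F\subset_\eps\alg(B,z)$.
\end{lemma}

\begin{proof}
We first show that any finite subset of $L(\bF_\infty)$ is contained, to any accuracy,
in an algebra generated by three unitaries. It is enough to treat finitely many free
Haar generators $c_1,\dots,c_r$. Let $a,a',u_0$ be three further generators. The
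unitaries $a^ja'a^{-j}$, $j\ge1$, are free. Using disjoint finite subsets of them,
complete $c_1,c_2,\dots$ in turn to frames, taking each $t$ to be a function of one of
these unitaries. Proposition \ref{P-3.3}\,(2) gives successively Haar unitaries $u_i$
for which the $i$th word $w^{(i)}(u_i)$ is close to $c_i$. At each stage choose $q$
large, and then $\ell$ so large that the earlier approximations persist. Then
$W^*(a,a',u_r)$ contains all the $c_i$ to the required accuracy.

Now take $d>3/\eps$, $d\ge3$, and unital matrix units $(e_{ij})_{i,j=1}^d$ in $M$ with
$e_{ii}\in B$. By \cite{V0}, $e_{11}Me_{11}\cong L(\bF_\infty)$. Hence there are
self-adjoint $y_1,y_2,y_3$ in this corner such that the algebra they generate contains,
to any prescribed accuracy, all $e_{1i}xe_{j1}$ with $x\in F$. Put
$$
p=e_{11}+e_{22}+e_{33},\qquad
z=\sum_{i=2}^d(e_{1i}+e_{i1})+\sum_{i=1}^3e_{i1}y_ie_{1i}.
$$
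Then $\alg(B,z)$ contains all the $e_{ij}$ and $y_i$.
\end{proof}

\begin{lemma}\label{L-5.3}
For $x=x^*\in M$ and $\eps>0$, there is a null $y=y^*$ with $\|y\|\le\|x\|$ and
$\|y-x\|_2\le\eps$.
\end{lemma}

\begin{proof}
Put $z_0=x$ and $p_0=1$. We construct self-adjoint $z_j=\Theta_{p_j}(z_j)$ with
$\tau(p_j)<1/j$, and maps $\Phi_j$ on the self-adjoint part of $M$ with
$\|\cdot\|_2$-Lipschitz constants $L_j\ge1$. By Lemma \ref{L-5.2} there are $p_j$,
$z_j$ and a self-adjoint polynomial $P_j$ with coefficients in $B$ such that
$$
\|P_j(z_j)-z_{j-1}\|_2<\frac{2^{-j}\eps}{L_1\cdots L_{j-1}}.
$$
Let $\Phi_j$ be truncation to $[-\|z_j\|,\|z_j\|]$, followed by $P_j$ and then by
$\Theta_{p_{j-1}}$. It is Lipschitz, its range is bounded in operator norm, and
$\Phi_j(z_j)$ satisfies the same inequality as $P_j(z_j)$.

For each $i\ge0$, the sequence $\Phi_{i+1}\circ\cdots\circ\Phi_j(z_j)$ is then bounded
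and Cauchy. Its limit $y_i$ satisfies $y_i=\Phi_{i+1}(y_{i+1})=\Theta_{p_i}(y_i)$, and
$\|y_0-x\|_2\le\eps$. By Proposition \ref{P-2.5}\,(3) and (6),
$\sh_{y_0}(s)\le8s/i+O(1)$ for every $i\ge1$. So $y_0$ is null. Truncate it to
$[-\|x\|,\|x\|]$.
\end{proof}

\begin{lemma}\label{L-5.4}
Let $X'=X'^*\in M$, $R>\|X'\|$ and $\eps>0$. There is an $X=X^*$ with $\|X\|\le R$,
$\|X-X'\|_2<\eps$ and $W^*(B,X)=M$, such that
$\sh_{(X)\sqcup\bz}\sim\sh_{(X')\sqcup\bz}$ for every tuple $\bz$.
\end{lemma}

\begin{proof}
Call two elements equivalent if their profiles are related as in the statement. Given a
finite $F\subset M$ and $\eta>0$, we first find a self-adjoint $X''$ equivalent to $X'$
with
\begin{equation}\label{F-5.1}
\|X''\|<R,\qquad\rk(X''-X')<\eta,\qquad F\subset_\eta\alg(B,X'').
\end{equation}
Take $p,z$ from Lemma \ref{L-5.2} for $F$ and $\eta/4$. Put $Z=(1-p)X'(1-p)+\rho z$,
with $\rho>0$ so small that $\|Z\|<R$. Then $z\in\alg(B,Z)$, and $Z-X'$ is fixed by
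$\Theta_p$. By Lemma \ref{L-5.3} there are null self-adjoint elements
$y_j=\Theta_p(y_j)$ converging to $Z-X'$.

Choose $R'\in(\|Z\|,R)$ and a smooth $\psi:\bR\to(-R,R)$ with $0<\psi'\le1$ which is
the identity on $[-R',R']$. The elements $\psi(X'+y_j)$ are equivalent to $X'$, because
$\psi$ is bi-Lipschitz on bounded intervals. They converge boundedly to $Z$. Moreover,
$$
\rk(\psi(X'+y_j)-X')\le2\tau(p)+\tau\bigl(1_{(R',\infty)}(|X'+y_j|)\bigr),
$$
and the last term tends to $0$. So $X''=\psi(X'+y_j)$ satisfies \eqref{F-5.1} for large
$j$.

Iterate this, with finite sets increasing to a dense subset of $M$ and with numbers
$\eta_j$ decreasing rapidly to $0$. We obtain elements $X^{(j)}$ equivalent to
$X^{(0)}=X'$, with $\|X^{(j)}-X^{(j-1)}\|_2\le2R\sqrt{\eta_j}$. The last condition in
\eqref{F-5.1} is open on the operator norm ball of radius $R$. So we can arrange that
the limit $X$ satisfies all these conditions and is within $\eps$ of $X'$. Then
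$W^*(B,X)=M$. Finally, $\rk(X-X^{(j)})\le\sum_{i>j}\eta_i$. By Proposition
\ref{P-2.5}\,(1)--(3) and (6),
$$
|\sh_{(X)\sqcup\bz}(s)-\sh_{(X')\sqcup\bz}(s)|\le4s\sum_{i>j}\eta_i+o(s)
$$
for every $j$, which proves the equivalence.
\end{proof}

Atoms can be removed by the averaging argument familiar from random Schr\"odinger
operators.

\begin{lemma}\label{L-5.5}
For $X=X^*\in M$ there are self-adjoint $y\in B$ of arbitrarily small norm such that
$X+y$ is diffuse.
\end{lemma}

\begin{proof}
For $K\in\bN$, the self-adjoint $y\in B$ for which all atoms of $X+y$ have mass less
than $4/K$ form a norm-open set. By Baire's theorem it suffices to show that this set
is dense. Since $X$ is arbitrary, it is enough to find such a $y$ of norm at most a
given $\rho>0$.

Take a partition of unity in $B$ into $d>K^3$ projections $p_i$ of trace $1/d$. Let
$\theta$ be uniformly distributed on $[0,\rho]^d$, and let $F_\theta$ be the
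distribution function of $X+\sum_i\theta_ip_i$. On a line parallel to $(1,\dots,1)$, a
given $\lambda$ is an atom for only countably many $\theta$. Hence the mean
$\mathbb EF_\theta$ is continuous. Choose $\lambda_j$ with
$\mathbb EF_\theta(\lambda_j)=j/K$ for $0<j<K$.

Changing one $\theta_i$ is a perturbation of rank at most $1/d$, so it changes
$F_\theta(\lambda_j)$ by at most $1/d$. By the Efron--Stein inequality,
$F_\theta(\lambda_j)$ has variance at most $1/d$. By Chebyshev's inequality, some
$\theta$ satisfies $|F_\theta(\lambda_j)-j/K|\le1/K$ for all $j$. For this $\theta$
every atom has mass at most $3/K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-5.1}]
Choose a diffuse $T_1'$ with $\|T_1'-T_1\|<\eps/2$, and a generator $b$ of $B$ with the
same distribution. In a II$_1$ factor, equally distributed self-adjoint elements are
approximately unitarily conjugate. After conjugating the free product decomposition of
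$M$, we may therefore assume that $\|b-T_1\|_2<\eps$. Put $X_1=b$.

Apply Theorem \ref{T-4.1} with $r=n-1$ and $\varphi(s)=(f(s)-s)/(n-1)$. It gives
self-adjoint contractions $Y_2,\dots,Y_n$ with relative profile $f(s)-s+o(s)$. By Lemma
\ref{L-5.3}, choose null self-adjoint $y_i$ with $\|y_i\|\le\|T_i\|$ and
$\|y_i-T_i\|_2\le\eps/5$. The elements $y_i+(\eps/5)Y_i$, $2\le i\le n$, have the same
relative profile up to $o(s)$.

Perturb the first of them slightly by Lemma \ref{L-5.4}, so that together with $B$ it
generates $M$. Then add small elements of $B$, by Lemma \ref{L-5.5}, to make all of
them diffuse. The resulting $X_2,\dots,X_n$ satisfy the required norm estimates,
generate $M$ together with $X_1$, and have relative profile $f(s)-s+o(s)$. Theorem
\ref{T-2.6} gives $\sk_\bX^\omega\sim f$.
\end{proof}

\section{Applications}

\subsection{Immediate corollaries}
Call a tuple {\it admissible} if it has f.d.a.\ and its entries are diffuse and
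self-adjoint.

\begin{cor}\label{C-6.1}
Let $n\ge2$.
\begin{itemize}
\item[(1)] As $\bX$ ranges over the admissible $n$-tuples, the left-hand sides of
\eqref{F-0.2} are, up to $o(s)$, exactly the non-increasing $(n-1)$-Lipschitz functions
of $s$.
\item[(2)] Let $1\le\alpha\le\beta\le n$. Every self-adjoint $n$-tuple in
$L(\bF_\infty)$ is a bounded strong limit of admissible generating $n$-tuples $\bX$
with $\underline\delta_0(\bX)=\alpha$ and $\delta_0(\bX)=\beta$.
\end{itemize}
\end{cor}

\begin{proof}
(1) follows from Theorems \ref{T-2.6} and \ref{T-5.1} and Corollary \ref{C-2.7}. For
(2), apply Theorem \ref{T-5.1} to a function whose slope on $[j!,(j+1)!]$ is
alternately $\alpha$ and $\beta$.
\end{proof}

Thus the upper limit defining $\delta_{0,\orb}$ need not be a limit, even for two
abelian subalgebras. Taking $\alpha=\beta=1$ shows that, in the semicontinuity theorem
\cite[Proposition 6.7]{HMU}, it is not enough that the approximating tuples generate
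the same von Neumann algebra as the limit. Also, Jung's free Hausdorff dimension
\cite{Ju4} is at most $\underline\delta_0$, as one sees by using balls of equal radius
in its definition. It can therefore be at most $1$ while $\delta_0=n$.

\subsection{Free independence vs $\delta_0$}

\begin{thm}\label{T-6.2}
Let $n_1,\dots,n_p\ge2$. If $\bX_1,\dots,\bX_p$ are freely independent admissible
tuples of these lengths, then \eqref{F-0.3} holds for some non-empty compact
$D\subset\prod_i[1,n_i]$. Conversely, for each such $D$ there are freely independent
admissible tuples of these lengths, each generating a copy of $L(\bF_\infty)$, for
which \eqref{F-0.3} holds.
\end{thm}

\begin{proof}
Given the tuples, let $D$ be the set of limits of vectors
$(\sk_{\bX_i}^{\omega_j}(s_j)/s_j)_{i=1}^p$, where $s_j\to\infty$ and the $\omega_j$
are arbitrary free ultrafilters. It is non-empty and compact. It lies in
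$\prod_i[1,n_i]$ by Theorem \ref{T-2.6} and Proposition \ref{P-2.5}\,(1). Now
\eqref{F-0.3} follows from \eqref{F-2.1} and Proposition \ref{P-2.2}.

For the converse we may assume that $D$ is finite, by keeping one maximizer for each
$I$. Let $f=(f_1,\dots,f_p)$ be continuous with $f(0)=0$, and let it have constant
derivative in $D$ on $[0,1]$ and on each $[j!,(j+1)!]$. Use every point of $D$
infinitely often. Then $f_i\in\cP_{n_i}$, the vector $f(s)/s$ lies in the convex hull
of $D$, and every point of $D$ is one of its limit points. Take free copies of tuples
with $\sk_{\bX_i}^\omega\sim f_i$, given by Theorem \ref{T-5.1}, and apply Proposition
\ref{P-2.2}.
\end{proof}

\begin{cor}\label{C-6.3}
Let $n_1,n_2\ge2$. A triple $(\alpha_1,\alpha_2,\beta)$ equals
$(\delta_0(\bX_1),\delta_0(\bX_2),\delta_0(\bX_1\sqcup\bX_2))$ for some free admissible
tuples of lengths $n_1,n_2$ if and only if
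$$
1\le\alpha_i\le n_i,\qquad1+\max\{\alpha_1,\alpha_2\}\le\beta\le\alpha_1+\alpha_2.
$$
\end{cor}

\begin{proof}
Necessity is immediate from \eqref{F-0.3}. For sufficiency take
$D=\{(\alpha_1,\beta-\alpha_1),(\beta-\alpha_2,\alpha_2)\}$.
\end{proof}

The triple $(2,2,3)$ is the example in the Introduction. By \cite[Theorem 5.8]{HMU},
its two free pairs satisfy
$$
\delta_{0,\orb}(X_1,X_2)=\delta_{0,\orb}(Y_1,Y_2)=0,\qquad
\delta_{0,\orb}(X_1,X_2,Y_1,Y_2)=-1.
$$
The set $D=\{(2,1,2),(1,2,1)\}$ gives three free pairs with
$$
\delta_0(\bX_1\sqcup\bX_2\sqcup\bX_3)+\delta_0(\bX_2)=7>6
=\delta_0(\bX_1\sqcup\bX_2)+\delta_0(\bX_2\sqcup\bX_3).
$$
So Jung's hyperfinite inequality \cite{Ju3} fails without hyperfiniteness, even for
free tuples. Since the profile can be prescribed at every scale, we can also complement
any given tuple.

\begin{cor}\label{C-6.4}
For every admissible $n$-tuple $\bX$, $n\ge2$, there is an admissible $n$-tuple $\bY$,
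free from $\bX$ in a larger algebra, such that
$$
\delta_0(\bX\sqcup\bY)=n+1=\underline\delta_0(\bX)+\delta_0(\bY).
$$
Hence, if $\delta_0$ is additive for $\bX$ and every free partner, then $\sk_\bX(s)/s$
converges.
\end{cor}

\begin{proof}
By Corollary \ref{C-2.7}, $\sk_\bX\sim f\in\cP_n$. The function $(n+1)s-f(s)$ also lies
in $\cP_n$, so Theorem \ref{T-5.1} realizes it by a tuple $\bY$, uniformly in $\omega$.
For a free copy of $\bY$, Proposition \ref{P-2.2} gives
$\sk_{\bX\sqcup\bY}(s)\sim(n+1)s$.
\end{proof}

\subsection{The dimensions $\delta$ and $\delta^*$}
Let $\chi^*$ be the non-microstates free entropy \cite{V5}. For a self-adjoint
$n$-tuple $\bX$, and a standard semicircular $n$-tuple $\mathbf S$ free from it, put
$$
\sk^*_\bX(s):=\chi^*(\bX+e^{-s}\mathbf S)+ns,\qquad
\delta^*(\bX):=\limsup_{s\to\infty}\sk^*_\bX(s)/s.
$$
Voiculescu's $\delta$ is defined in the same way from $\chi$, and
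$\delta_0\le\delta\le\delta^*$ by \cite{BCG}. From \cite{V5} we use that
$\sk^*_\bX(s)-ns$ is non-increasing in $s$, and that for fixed $s$ it is additive for
free tuples and upper semicontinuous under bounded strong convergence. From
\cite[\S\S3--4]{CS} we use that $\delta^*(\bX)\le r$ if the unital algebra generated by
$\bX$ has $r$ self-adjoint algebraic generators.

\begin{prop}\label{P-6.5}
There are free self-adjoint $5$-tuples $\bX,\bX'$, each generating a copy of
$L(\bF_\infty)$, with $\delta_0(\bX),\delta_0(\bX')\ge4$ and
$\delta^*(\bX\sqcup\bX')\le7$. Thus additivity fails for $\delta_0$, $\delta$ and
$\delta^*$ on the same example.
\end{prop}

\begin{proof}
Lemma \ref{L-5.4} with $X'=0$ gives a null $Z=Z^*$ with $W^*(b,Z)=M$. Theorem
\ref{T-4.1} gives a self-adjoint triple $\bY$ with $\sh_\bY(s)\sim3s$. Consider the
complete metric space of triples $\bT$ of self-adjoint contractions in $M$, and write
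$\widehat\bT=(b,Z)\sqcup\bT$. Call $\bT$ polynomial if its entries are polynomials in
$b,Z$ of norm less than $1$. Polynomial triples are dense. For each of them
$\delta^*(\widehat\bT)\le2$, and $\sh_{\bT+\rho\bY}(s)\sim3s$ for every $\rho>0$.

At stage $j\ge1$, suppose we have open sets $\mathcal U,\mathcal U'$, polynomial
triples $\bT\in\mathcal U$ and $\bT'\in\mathcal U'$, and an integer $s_j$ such that
\begin{equation}\label{F-6.1}
\sk^*_{\widehat{\bT'}}(s)<(2+1/j)s\qquad\text{for all }s\ge s_j.
\end{equation}
For small $\rho$ we have $\bT+\rho\bY\in\mathcal U$. By Proposition \ref{P-2.5}\,(4) we
can shrink $\mathcal U$ around this point so that, for one large $s>s_j$, every triple
in $\mathcal U$ has relative profile greater than $(3-1/j)s$ at $s$. Choose a new
polynomial $\bT\in\mathcal U$, and an integer $s_{j+1}>s$ such that \eqref{F-6.1} holds
for $\bT$ with $j+1$ in place of $j$. By upper semicontinuity, shrink $\mathcal U'$
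around $\bT'$ so that the inequality in \eqref{F-6.1} holds throughout $\mathcal U'$ at
all integers in $[s_j,s_{j+1}]$. Then exchange the roles of the two sets.

We may make the closure of each new set lie in its predecess, with diameters tending
to $0$. Let $\bT,\bT'$ be the two limit triples. By Theorem \ref{T-2.6},
$\delta_0(\widehat\bT)$ and $\delta_0(\widehat{\bT'})$ are at least $4$. At each large
integer $s$, one of $\sk^*_{\widehat\bT}(s)$ and $\sk^*_{\widehat{\bT'}}(s)$ is at most
$2s+o(s)$, and the other is at most $5s+O(1)$. By monotonicity of $\sk^*(s)-5s$, their
sum is at most $7s+o(s)$ for real $s$ as well. Take for $\bX,\bX'$ free copies of
$\widehat\bT,\widehat{\bT'}$.
\end{proof}

\end{document}
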